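# How Far Below 3? Deterministic Truthful Obnoxious Facility Location with Optional Preferences and Uncapacitated Extreme Sites

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the placement of obnoxious facilities at candidate locations on a line, when the agents have private positions and it is known which facilities affect each of them. For two facilities, Kanellopoulos and Voudouris showed that the best deterministic strategyproof approximation of the social welfare is 3 in the worst case. We determine how far this ratio can be lowered when the two extreme candidate locations can each host all facilities. For two facilities that affect disjoint groups of $n_1\ge n_2$ agents, the optimal ratio is $3(n_1+n_2)/(n_1+2n_2)$, up to a vanishing rounding term. For large equal groups this is 2. For $k$ disjoint groups of equal even size, the optimal ratio is $3/2+\Theta(1/k)$. For arbitrary overlapping preferences, deterministic mechanisms approach $3/2$, the worst-case optimum of randomized ones, as the largest share of any single facility tends to zero. The lower bounds use two distinct candidate points. The mechanisms let the agents whom a facility does *not* affect set the quota by which it is voted on.

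## 1 Introduction

A town must place a landfill, and every resident wants it far away. If the residents report their positions strategically, essentially all that a truthful deterministic rule can do is hold a vote between two sites. A vote does not reveal how strongly either side cares, and this can cost a factor of 3 in welfare. Randomization lowers the factor to $3/2$ [4, 6].

Kanellopoulos and Voudouris [9] studied two obnoxious facilities, a multiset of candidate locations, and *optional preferences*, meaning that each agent is affected by a known subset of the facilities. They proved tight deterministic bounds of $\sqrt3$ when both facilities affect everyone, and of 3 in general. This suggests that optional preferences take away the benefit of having a second facility.

Their lower bound of 3, however, uses an instance in which the second facility affects nobody. Since the preferences and the candidates are public, we can ask what is achievable when every facility matters. Suppose, for example, that a landfill affects one group, an airport affects a disjoint group of the same size, and there is room for both at either end of the town. These look like two unrelated copies of the single-facility problem, and for each copy 3 is optimal. We show that the optimal ratio for the pair is 2.

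### 1.1 Our Contribution

We consider $k$ facilities, where facility $F_j$ affects $n_j$ of the $n$ agents, and write $\delta=\max_j n_j/\sum_j n_j$ for the largest share of a facility. Our upper bounds hold for every *ample* candidate multiset, that is, one whose leftmost and rightmost locations can each host all facilities. Examples are an unconstrained interval and the multiset $\{0,0,2,2\}$ on which [9] proves its non-optional lower bounds. Table 1 summarizes the results.

| Preferences | Upper bound | Lower bound |
|---|---|---|
| Two disjoint groups, $n_1\ge n_2$ | $\frac{3n}{n+n_2}$ | $\frac{3n}{n+n_2}-O(1/n)$ |
| Disjoint groups, share at most $\delta$ | $\frac32+O(\delta)$ | $\frac32+\Omega(\delta)$ |
| Arbitrary, share at most $\delta$ | $\frac32+O\big(1/\sqrt{\log(2/\delta)}\big)$ | $\frac32+\Omega(\delta)$ |

*Table 1: Deterministic strategyproof mechanisms on ample multisets. The lower bounds use $k$ copies of each of two points. In the last two rows they are for the worst preference profile of the given kind. To our knowledge, the best previous upper bound in every row was 3.*

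In all our mechanisms, each facility is placed by a vote among the agents it affects, with a quota computed from the positions of the other agents. Those agents have no reason to lie about it. Their positions say nothing about where the facility belongs, but they allow us to coordinate the *errors* of different votes. The idea comes from a folklore puzzle in which two players each see only the other's black or white hat. If one guesses that the colors agree and the other that they differ, then exactly one is right.

In Section 3 we find the optimal coordination for two disjoint groups of any sizes, using a simple explicit mechanism. In Section 4 we turn to many facilities. For disjoint groups we obtain the optimal rate of convergence to $3/2$ by making each batch of facilities cancel the error of a larger batch. We then handle arbitrary overlaps, where one agent influences many votes at once. The mechanisms of Section 4 come from existence proofs, their constants are large, and we do not claim that they are efficiently computable.

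Section 5 shows what these gains depend on. With disjoint groups of even sizes, deterministic mechanisms that are non-bossy or use only rankings cannot beat 3. With equal disjoint groups and only one slot at one extreme, no deterministic mechanism can beat 3. Even linearly many slots can force a ratio above $3/2$, for randomized mechanisms too.

### 1.2 Related Work

Approximate mechanism design without money was introduced by Procaccia and Tennenholtz [11]; see [3] for a survey. For one obnoxious facility on an interval, Cheng, Yu and Zhang [4] gave a deterministic 3-approximation and a randomized $3/2$-approximation. Feigenbaum and Sethuraman [6] proved that 3 is optimal for deterministic mechanisms and gave a family of further randomized $3/2$-approximations. The random quota in Section 4.1 is a rule of this known kind. Gai, Liang and Wang [7] studied obnoxious facilities with candidate locations.

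The closest work is [9], whose model we use. Our Lemma 2.2 is the argument of moving agents one at a time that appears in its lower bounds. Han, Liu and Fang [8] considered the same preferences on an interval with a minimum distance between the two facilities. When that distance is zero, they run a separate majority vote for each facility and bound its ratio by 4.

Hat puzzles were first used to derandomize truthful mechanisms by Aggarwal et al. [1], for digital goods auctions. Ben-Zwi, Newman and Wolfovitz [2] gave a derandomization that asymptotically preserves the revenue, and our use of the local lemma (Lemma 4.2) follows their approach. In those auctions, each bidder's price is set by the other bidders. Here a whole group plays the role of a bidder, and groups may overlap. Moreover, a direct use of the local lemma loses a term of order at least $\sqrt k$, which we reduce to a constant for disjoint groups. Walsh [14] derandomized facility location mechanisms by letting the agents play a modular game, but the resulting mechanisms are not strategyproof.

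## 2 Model

There are $n$ agents and $k$ facilities $F_1,\dots,F_k$. Agent $i$ has a private position $x_i\in\mathbb R$. The nonempty set $N_j$ of agents affected by $F_j$ is public, and every agent belongs to at least one such set. Let $n_j=|N_j|$, $W=\sum_jn_j$ and $\delta=\max_jn_j/W$. The preferences are *disjoint* if the sets $N_j$ are pairwise disjoint. In that case $W=n$, and we call the sets *communities*.

A solution $\mathbf w$ assigns to each $F_j$ a location $w_j$ from a public multiset $A$, respecting multiplicities. The utility of agent $i$ is $\sum_{j:i\in N_j}|x_i-w_j|$. The social welfare $\mathrm{SW}(\mathbf w)$ is the sum of the utilities, and $\mathrm{OPT}$ is its maximum. A mechanism is *strategyproof* if no agent can raise her (expected) utility by misreporting her position. For given preferences and $A$, its *approximation ratio* is the supremum of $\mathrm{OPT}/\mathbb E[\mathrm{SW}]$ over all position profiles.

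We scale the line so that the extreme candidates are $L=-1$ and $R=1$. Thus $A$ is *ample* if both have multiplicity at least $k$. Let $A^*$ consist of exactly $k$ copies of each. We use the convention $\operatorname{sgn}(0)=1$.

Our mechanisms first move every report outside $[-1,1]$ to the nearest endpoint. This subtracts the same nonnegative amount from the welfare of every solution, so in bounding ratios we may assume that $x_i\in[-1,1]$. Define
$$z_j=-\frac1{n_j}\sum_{i\in N_j}x_i\in[-1,1].$$
Placing $F_j$ at $w_j\in\{-1,1\}$ contributes $n_j(1+w_jz_j)$ to the welfare. We say that $F_j$ is *misplaced* if $w_jz_j<0$. Distances are convex, so for ample $A$ and $\mathbf w\in\{-1,1\}^k$,
$$\mathrm{OPT}=\sum_jn_j(1+|z_j|)\ge W,\qquad \mathrm{SW}(\mathbf w)=\mathrm{OPT}-2\sum_{j\text{ misplaced}}n_j|z_j|.\tag{1}$$

All our mechanisms have the following form.

> **Mechanism 1: Tilted-Majority** (for ample $A$). For each $j$:
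> 1. Compute a *tilt* $t_j\in\mathbb R$ from the reports of the agents outside $N_j$.
> 2. Let $v_j$ be the fraction of $N_j$ that reports a negative position.
> 3. Place $F_j$ at $R$ if $v_j>1/2+t_j$, and at $L$ otherwise.

**Lemma 2.1.** *For any choice of tilt functions, Tilted-Majority is strategyproof. If it misplaces $F_j$, then $|z_j|\le 1/2+\operatorname{sgn}(z_j)t_j$.*

*Proof.* An agent cannot change the tilt of any facility that affects her. If $x_i<0$, she prefers $R$ for all these facilities, and the truth maximizes each of their values $v_j$. If $x_i\ge0$, she weakly prefers $L$, and the truth minimizes each $v_j$.

For the second claim, note that $v_j-1\le z_j\le v_j$. If $z_j>0$ and $w_j=L$, then $z_j\le v_j\le1/2+t_j$. If $z_j<0$ and $w_j=R$, then $|z_j|\le1-v_j<1/2-t_j$. ∎

With all tilts zero, a misplaced facility has $|z_j|\le1/2$, so (1) gives a ratio of at most 3.

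For the lower bounds, order the agents of each community and let $\varepsilon>0$ be small. For an integer $0\le h\le n_j$, we define two configurations of community $j$:

- $C_j^+(h)$ has the first $h$ agents at $-1$ and the rest at $\varepsilon$, so $n_jz_j\approx h$.
- $C_j^-(h)$ has the first $h$ agents at $-\varepsilon$ and the rest at $1$, so $n_jz_j\approx-(n_j-h)$.

The errors are at most $\varepsilon n$. We omit them from now on, since we let $\varepsilon\to0$.

**Lemma 2.2.** *Let the preferences be disjoint and let all candidates lie in $\{-1,1\}$. Fix the positions of the agents outside $N_j$. Any strategyproof mechanism places $F_j$ at $R$ with the same probability under $C_j^+(h)$ and $C_j^-(h)$.*

*Proof.* Move the agents of $N_j$ from one configuration to the other, one at a time. Each moves between two points strictly on the same side of 0, and her expected utility at a true position $x$ is $1-x\,\mathbb E[w_j]$. If her move changed $\mathbb E[w_j]$, she would gain at one of the two points by reporting the other. ∎

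A deterministic mechanism therefore either chooses $L$ under $C_j^+(h)$ or chooses $R$ under $C_j^-(h)$, but not both. We call the configuration in which this happens *losing*. In a losing configuration, $F_j$ contributes $n_j(1-|z_j|)$.

## 3 Two Disjoint Communities

Let $k=2$ and let the preferences be disjoint, with $n_1\ge n_2$. Write $j'=3-j$ and $Z_j=n_j|z_j|$, and set
$$\kappa=\frac{2n-n_2}{4n+n_2}\in\Big[\frac13,\frac12\Big),\qquad\text{so that}\qquad\frac{1+\kappa}{1-\kappa}=\frac{3n}{n+n_2}.$$

The following mechanism tilts the first vote against the direction favored by the second community. It tilts the second vote toward the direction favored by the first.

> **Mechanism 2: Pinwheel.** For $j\in\{1,2\}$, let
> $$\mu_j=\min\{Z_{j'},\,n_{j'}/2\},\qquad T_j=\max\{0,\;n_j/2+\mu_j-\kappa n\}.$$
> Run Tilted-Majority with $t_1=\operatorname{sgn}(z_2)\,T_1/n_1$ and $t_2=-\operatorname{sgn}(z_1)\,T_2/n_2$.

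For equal communities, $|t_j|$ is simply $|z_{j'}|-1/6$ truncated to $[0,1/3]$.

**Theorem 3.1.** *For two disjoint communities with $n_1\ge n_2$ and any ample multiset, Pinwheel is strategyproof and has approximation ratio at most $3n/(n+n_2)$.*

*Proof.* The tilt $t_j$ depends only on community $j'$, so Lemma 2.1 gives strategyproofness. Let $s=\operatorname{sgn}(z_1)\operatorname{sgn}(z_2)$. The same lemma gives
$$F_1\text{ misplaced}\Rightarrow Z_1\le \frac{n_1}2+sT_1,\qquad F_2\text{ misplaced}\Rightarrow Z_2\le \frac{n_2}2-sT_2.\tag{2}$$
We also use the following facts, for both values of $j$:
$$\kappa n\ge \frac{n_j}2,\qquad \kappa(4n+n_j)\ge2n-n_j.\tag{3}$$
The first holds because $2n(2n-n_2)-n_1(4n+n_2)=nn_2+n_2^2>0$. The second holds because $n_j\ge n_2$. If no facility is misplaced, the solution is optimal, so two cases remain.

**Case 1: only $F_j$ is misplaced.** The ratio is $(n+Z_{j'}+Z_j)/(n+Z_{j'}-Z_j)$, so it suffices to show that $Z_j\le\kappa(n+Z_{j'})$. If $T_j=0$, then $Z_j\le n_j/2\le\kappa n$. Otherwise, (2) gives $Z_j\le n_j+\mu_j-\kappa n$. By (3),
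$$n_j+(1-\kappa)\mu_j\le n-\frac{(1+\kappa)n_{j'}}2\le2\kappa n.$$
Hence $Z_j\le\kappa(n+\mu_j)\le\kappa(n+Z_{j'})$.

**Case 2: both facilities are misplaced.** The ratio is $(n+Z_1+Z_2)/(n-Z_1-Z_2)$, so it suffices to show that $Z_1+Z_2\le\kappa n$. The signs in (2) are opposite, so for some $j$,
$$Z_j\le n_j/2-T_j\le\kappa n-\mu_j.$$
Suppose that $Z_{j'}>n_{j'}/2$. Then $\mu_{j'}\le Z_j\le\kappa n-n_{j'}/2$, so $T_{j'}=0$. Now (2) gives $Z_{j'}\le n_{j'}/2$, a contradiction. Therefore $\mu_j=Z_{j'}$, and $Z_j+Z_{j'}\le\kappa n$. ∎

We next show that this is optimal for every proportion between the two sizes.

**Theorem 3.2.** *For two disjoint communities with $n_1\ge n_2$ and $A=A^*$, every deterministic strategyproof mechanism has approximation ratio at least $3n/(n+n_2)-O(1/n)$. The error term is zero when $n_2/2$ and $\kappa n$ are integers.*

*Proof.* Let $h=\kappa n-n_2/2$, so that $0<h<n_1$. Assume first that $h$ and $n_2/2$ are integers. Put community 1 in $C_1^+(h)$. Then put community 2 in whichever of $C_2^\pm(n_2/2)$ is losing, and keep it there. In both configurations $Z_2=n_2/2$.

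If $F_1$ is at $L$, both facilities are misplaced and $Z_1+Z_2=\kappa n$. The ratio is then $(1+\kappa)/(1-\kappa)$.

If $F_1$ is at $R$, move community 1 to $C_1^-(h)$. By Lemma 2.2, $F_1$ stays at $R$ and is now misplaced, with
$$Z_1=n_1-h=n-n_2/2-\kappa n=\kappa(n+n_2/2).$$
Wherever $F_2$ is placed, the ratio is at least
$$\frac{n+n_2/2+Z_1}{n+n_2/2-Z_1}=\frac{1+\kappa}{1-\kappa}.$$

In general, round $h$ and $n_2/2$ down. The numerators and denominators above change by $O(1)$, and the unrounded denominators are at least $n/2$. ∎

The integrality condition can be met for any rational proportion by scaling both sizes. For example, the optimal ratio on $A^*$ is exactly 2 when $n_1=n_2$ is a multiple of 6.

## 4 Many Facilities

We now show that the deterministic ratio on ample multisets tends to $3/2$ as $\delta\to0$.

### 4.1 Random Tilts

For $z\in[-1,1]$ and $t\in\mathbb R$, define
$$G(z,t)=1+|z|-6|z|\cdot\mathbf 1\big[\,|z|\le1/2+\operatorname{sgn}(z)t\,\big].$$
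By (1) and Lemma 2.1, Tilted-Majority satisfies $3\,\mathrm{SW}-2\,\mathrm{OPT}\ge\sum_jn_jG(z_j,t_j)$. Our goal is to find tilt functions such that, for every position profile,
$$\sum_jn_jG(z_j,t_j)\ge-\xi W.\tag{4}$$
Such tilts yield a deterministic strategyproof mechanism with ratio at most $\frac32(1+\xi)$. Indeed, if $\xi\le1$, then $W\le\mathrm{OPT}$ gives ratio at most $3/(2-\xi)\le\frac32(1+\xi)$. If $\xi>1$, we use zero tilts instead.

We will need a continuous version of $G$. For $0<\eta\le1$, let $G_\eta$ be obtained by replacing the indicator with
$$\varphi\Big(\frac{|z|-1/2-\operatorname{sgn}(z)t}{\eta}\Big),\qquad\text{where }\varphi(u)=\min\{1,\max\{0,1-u\}\}.$$
Then $G_\eta\le G$. The function $G_\eta$ is $(13/\eta)$-Lipschitz in $z$ and $(6/\eta)$-Lipschitz in $t$. For fixed $z$, its values lie in an interval of length 6. We extend it to all real $z$ by truncating $z$ to $[-1,1]$.

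**Lemma 4.1.** *Let $\tau$ be uniform on $[-3/4,3/4]$, and let $|\beta|\le1/4$ and $|z|\le1$. Then*
$$\mathbb E\,G(z,\tau+\beta)=(1-2|z|)^2-4\beta z,\qquad \mathbb E\,G_\eta(z,\tau+\beta)\ge(1-2|z|)^2-4\beta z-2\eta.$$

*Proof.* The indicator in $G$ has expectation $\frac23\big(\frac54-|z|+\operatorname{sgn}(z)\beta\big)$, which gives the identity. Replacing it with $\varphi$ raises that expectation by at most $\frac23\cdot\frac\eta2$. ∎

In particular, uniformly random tilts give a randomized ratio of $3/2$. To remove the randomness we use the following lemma, based on the approach of [2].

**Lemma 4.2.** *Consider $b$ players with types in a set $Y$ of size $M$, and a probability space $\Theta$. Suppose that for each $\mathbf y\in Y^b$, a measurable set $E_{\mathbf y}\subseteq\Theta^b$ has product measure at most $1/(ebM)$. Then there are functions $H_j:Y^{b-1}\to\Theta$ such that $(H_j(\mathbf y_{-j}))_j\notin E_{\mathbf y}$ for every $\mathbf y$.*

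*Proof.* Draw all the values $H_j(\mathbf y_{-j})$ independently from $\Theta$. The bad event of $\mathbf y$ depends on $b$ of these values, and each value is used by $M$ profiles. Each bad event is therefore independent of the collection of all but $d=b(M-1)$ others. The Lovász local lemma [5] states that events of probability at most $1/(e(d+1))$ with this property are all avoided with positive probability. Since $d+1\le bM$, it applies. ∎

Finally, we group the facilities by size. *Class* $g\ge0$ consists of those with $n_j\in(\nu_g/2,\nu_g]$, where $\nu_g=2^{-g}\delta W$. Note that $\sum_g\nu_g=2\delta W$.

### 4.2 Disjoint Preferences

Applied directly to $k$ facilities of one class, Lemma 4.2 leaves an error of about $\sqrt k$, up to logarithmic factors. The next lemma reduces this to a constant. We split the facilities into batches of doubling sizes. Each batch generates a seed for the next one, and biases its own votes so as to cancel the error that this seed causes.

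**Lemma 4.3.** *There is an absolute constant $C$ with the following property. For any $k$ and any weights $\omega_1,\dots,\omega_k\in(1/2,1]$, there are functions $t_j(\mathbf z_{-j})$ such that $\sum_j\omega_jG(z_j,t_j)\ge-C$ for all $\mathbf z\in[-1,1]^k$.*

*Proof.* Let $b_0$ be a sufficiently large absolute constant that is a power of 2, and set
$$b_\ell=2^\ell b_0,\qquad m_\ell=b_\ell^4,\qquad\eta_\ell=b_\ell^{-2},\qquad\Delta_\ell=b_\ell^{2/3}.$$
Split the indices into batches $B_0,\dots,B_q$, with $|B_\ell|=b_\ell$ for $\ell<q$ and $1\le|B_q|\le b_q$. For $j\in B_\ell$, let $y_j$ be $z_j$ rounded toward zero to a multiple of $1/m_\ell$. Identify $\mathbb Z_{m_\ell}$ with $\{0,\dots,m_\ell-1\}$, and let $\tau_\ell(h)=-\frac34+\frac{3h}{2m_\ell}$.

The tilt of $j\in B_\ell$ will be
$$t_j=\beta_j+\tau_\ell(H_j+c_\ell),$$
where the addition inside $\tau_\ell$ is modulo $m_\ell$. The *bias* $\beta_j\in[-1/4,1/4]$ and the *offset* $H_j\in\mathbb Z_{m_\ell}$ will depend only on the values $y$ in $(B_\ell\setminus\{j\})\cup B_{\ell+1}\cup\dots\cup B_q$. The *seed* $c_\ell\in\mathbb Z_{m_\ell}$ will depend only on the values in $B_{\ell-1}$, and $c_0=0$. Thus $t_j$ does not depend on $z_j$.

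For a possible seed $c$, define
$$X_\ell(c)=\sum_{j\in B_\ell}\omega_jG_{\eta_\ell}\big(y_j,\;\beta_j+\tau_\ell(H_j+c)\big).$$
Let $\bar X_\ell$ be the average of $X_\ell(c)$ over $c$, which does not depend on the offsets. Let $f_\ell(c)=X_\ell(c)-\bar X_\ell$. The function $f_\ell$ is determined by the values $y$ in $B_\ell\cup\dots\cup B_q$. The Lipschitz bounds and Lemma 4.1 give
$$\sum_{j\in B_\ell}\omega_jG(z_j,t_j)\ge\bar X_\ell+f_\ell(c_\ell)-\frac{13}{b_\ell},\tag{5}$$
$$\bar X_\ell\ge\sum_{j\in B_\ell}\omega_j\big[(1-2|y_j|)^2-4\beta_jy_j\big]-\frac{11}{b_\ell}.\tag{6}$$
In (6), each index loses at most $9/b_\ell^2$ from replacing the integral by a sum over the grid, and $2/b_\ell^2$ from smoothing.

We construct the batches in the order $\ell=q,\dots,0$, defining first the biases and then the offsets. Throughout, we maintain that $|f_\ell(c)|\le\Delta_\ell$ for all seeds and all profiles.

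**Biases.** In $B_q$ all biases are zero, so $\bar X_q\ge-11/b_q$. For $\ell<q$, write $r=\log_2m_{\ell+1}$ and $\Delta=\Delta_{\ell+1}$, and identify the seeds of $B_{\ell+1}$ with the vectors $\sigma\in\{-1,1\}^r$. Since $f_{\ell+1}$ has average zero, revealing the coordinates one at a time gives
$$f_{\ell+1}(\sigma)=\sum_{u=1}^r\sigma_u\,a_u(\sigma_1,\dots,\sigma_{u-1}),\qquad|a_u|\le\Delta.$$
Here $a_u$ is half the difference between the conditional averages of $f_{\ell+1}$ given $(\sigma_1,\dots,\sigma_{u-1},1)$ and given $(\sigma_1,\dots,\sigma_{u-1},-1)$.

Split $B_\ell$ into teams $P_1,\dots,P_r$, each of size at least $\lfloor b_\ell/r\rfloor$. Define the seed $c_{\ell+1}=\sigma$ by
$$\sigma_u=\prod_{j\in P_u}\operatorname{sgn}(y_j).$$
Fix a team $P_u$, and let $\Omega=\sum_{j\in P_u}\omega_j$ and $S=\sum_{j\in P_u}\omega_j|y_j|$. Since $b_0$ is large, $\Omega\ge b_\ell/(4r)\ge4\Delta$. For $j\in P_u$, set
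$$D_j=\max\{\Omega/4,\;1+S-\omega_j|y_j|\},\qquad\beta_j=\frac{a_u\,\sigma_u\operatorname{sgn}(y_j)}{4D_j}.$$
None of $a_u$, $\sigma_u\operatorname{sgn}(y_j)$ and $D_j$ depends on $y_j$. Also $|\beta_j|\le\Delta/\Omega\le1/4$, as required.

The team contributes $Q-\lambda\sigma_ua_u$ to the sum in (6), where
$$Q=\sum_{j\in P_u}\omega_j(1-2|y_j|)^2,\qquad\lambda=\sum_{j\in P_u}\frac{\omega_j|y_j|}{D_j}.$$
Since $D_j\ge S$, we have $0\le\lambda\le1$. The contribution is therefore at least $-\sigma_ua_u+Q-(1-\lambda)\Delta$. There are two cases.

- If $S\ge\Omega/4$, then $D_j\le S+1$, so $1-\lambda\le1/(S+1)\le4/\Omega$.
- If $S<\Omega/4$, then convexity gives $Q\ge\Omega(1-2S/\Omega)^2\ge\Omega/4\ge\Delta$.

In both cases the contribution is at least $-\sigma_ua_u-4\Delta/\Omega$. Summing over the teams gives
$$\bar X_\ell\ge-f_{\ell+1}(c_{\ell+1})-\frac{16r^2\Delta+11}{b_\ell}=-f_{\ell+1}(c_{\ell+1})-O\big(b_\ell^{-1/3}\log^2b_\ell\big).\tag{7}$$

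**Offsets.** Fix the values $y$ in $B_{\ell+1}\cup\dots\cup B_q$. Each choice of the values in $B_\ell$ then fixes the biases. Suppose that the offsets are independent and uniform. For each $c$, the quantity $X_\ell(c)$ has mean $\bar X_\ell$ and is a sum of at most $b_\ell$ independent terms, each ranging over an interval of length at most 6. Hoeffding's inequality and a union bound give
$$\Pr\Big[\max_c|f_\ell(c)|>\Delta_\ell\Big]\le2m_\ell\exp\big(-b_\ell^{1/3}/18\big)\le\frac1{e\,b_\ell(2m_\ell+1)}.$$
Each $y_j$ takes $2m_\ell+1$ values. So Lemma 4.2 provides offsets $H_j$, not depending on $y_j$, for which $|f_\ell|\le\Delta_\ell$ always holds.

**Conclusion.** Sum (5) over the batches and apply (7). The terms $f_\ell(c_\ell)$ with $\ell\ge1$ cancel, leaving
$$\sum_j\omega_jG(z_j,t_j)\ge-\Delta_0-\sum_{\ell\ge0}O\big(b_\ell^{-1/3}\log^2b_\ell\big).$$
The series converges to an absolute constant. ∎

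**Theorem 4.4.** *For disjoint preferences and any ample multiset, there is a deterministic strategyproof mechanism with approximation ratio at most $3/2+O(\delta)$.*

*Proof.* Apply Lemma 4.3 within each class $g$, with $\omega_j=n_j/\nu_g$. By disjointness, $t_j$ depends only on agents outside $N_j$. We obtain $\sum_jn_jG(z_j,t_j)\ge-C\sum_g\nu_g=-2C\delta W$, which is (4) with $\xi=2C\delta$. ∎

Both the limit and the rate are best possible.

**Theorem 4.5.** *Consider $k$ disjoint communities of equal even size, and $A=A^*$. Every deterministic strategyproof mechanism has approximation ratio at least $3k/(2k-1)$ if $k$ is odd, and at least $(3k-1)/(2k-1)$ if $k$ is even. Both bounds are at least $3/2+1/(4k-2)$. Every randomized strategyproof mechanism has ratio at least $3/2$.*

*Proof.* We measure welfare in units of $n_1$. Put each community independently and uniformly in one of $C_j^\pm(n_j/2)$. Then $\mathrm{OPT}=3k/2$. By Lemma 2.2, the expected contribution of each facility is 1, which proves the randomized bound.

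Under a deterministic mechanism, each community is in a losing configuration with probability $1/2$, and each losing configuration costs 1. If $k$ is odd, some profile has at least $(k+1)/2$ of them, so its welfare is at most $(2k-1)/2$.

If $k$ is even, put the last community at 0 and apply the same argument to the others. Then $\mathrm{OPT}=(3k-1)/2$, and some profile has at least $k/2$ losing configurations. Its welfare is again at most $(2k-1)/2$. ∎

Taking $k=\lceil1/\delta\rceil$ gives the last two lower bounds in Table 1.

### 4.3 General Optional Preferences

When the sets $N_j$ overlap, the tilt of one facility may no longer depend on the whole value $z_j$ of another. We therefore partition the facilities into *blocks* and coordinate each block using only the agents affected by exactly one of its facilities. The agents affected by many facilities of a block turn out to be harmless, because their positions cannot be correlated with many independent tilts at once. A suitable choice of scale makes the remaining agents rare.

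For a block $B$, let $d_{iB}$ be the number of facilities in $B$ that affect agent $i$, and define
$$\Gamma_B=\sum_{i:\,d_{iB}\ge2}\sqrt{d_{iB}}.$$

**Lemma 4.6.** *For every integer $K\ge1$, each class can be partitioned into at most $2^K$ blocks so that $\sum_B\Gamma_B\le6W/K$.*

*Proof.* Choose $\ell$ uniformly from $\{1,\dots,K\}$, and color the facilities independently and uniformly with $2^\ell$ colors. A block consists of the facilities of one class and one color. Let $B(j)$ be the block of $F_j$, and let $\psi(d)=d^{-1/2}\,\mathbf 1[d\ge2]$. Then
$$\sum_B\Gamma_B=\sum_j\sum_{i\in N_j}\psi(d_{iB(j)}).$$
Fix one of these $W$ terms, and write $d=d_{iB(j)}$. Suppose that $D$ other facilities in the class of $F_j$ affect $i$. If $D=0$, the term is zero. Otherwise, given $\ell$, the variable $d-1$ is binomial with mean $\mu_\ell=D2^{-\ell}$. Hence $\Pr[d\ge2]\le\mu_\ell$ and $\mathbb E[1/d]\le2^\ell/(D+1)\le1/\mu_\ell$. It follows that
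$$\mathbb E[\psi(d)\mid\ell]\le\min\{\mu_\ell,\mu_\ell^{-1/2}\}.$$
The sum of these bounds over all $\ell$ is at most $2+1/(1-2^{-1/2})<6$. Each term thus has expectation at most $6/K$, and some outcome gives the required partition. ∎

**Theorem 4.7.** *For arbitrary optional preferences and any ample multiset, there is a deterministic strategyproof mechanism with approximation ratio at most $3/2+O\big(1/\sqrt{\log(2/\delta)}\big)$.*

*Proof.* Let $K=\lfloor\frac14\log_2(1/\delta)\rfloor$. If $K=0$, zero tilts suffice. Otherwise, let $\eta=K^{-1/2}$ and take the blocks of Lemma 4.6. These depend only on public information.

Fix a block $B$ in class $g$, and write $\nu_B=\nu_g$. For $j\in B$, split $z_j=\pi_j+\zeta_j(\mathbf x)$, where
$$\pi_j=-\frac1{n_j}\sum_{i\in N_j:\,d_{iB}=1}x_i,\qquad\zeta_j(\mathbf x)=-\frac1{n_j}\sum_{i\in N_j:\,d_{iB}\ge2}x_i.$$
Let $y_j$ be $\pi_j$ rounded toward zero to a multiple of $1/K$. The tilt $t_j$ will be a function of $(y_l)_{l\in B\setminus\{j\}}$. These values involve no agent of $N_j$, so the mechanism is strategyproof by Lemma 2.1.

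Let $\bar G(z)=\mathbb E\,G_\eta(z,\tau)$, with $\tau$ as in Lemma 4.1. Then $\bar G(z)\ge-2\eta$ for all $z$. For a fixed vector $\mathbf y$, define
$$\Psi_{\mathbf y}(\mathbf t)=\max_{\mathbf x\in[-1,1]^n}\sum_{j\in B}n_j\Big(\bar G\big(y_j+\zeta_j(\mathbf x)\big)-G_\eta\big(y_j+\zeta_j(\mathbf x),t_j\big)\Big).$$
We first bound this quantity when the $t_j$ are independent copies of $\tau$.

Let the $\sigma_j$ be independent uniform signs. We use two standard facts [13, Chapter 26].

- *Symmetrization.* If the $f_j(\mathbf x)$ are independent bounded random functions, then $\mathbb E\sup_{\mathbf x}\sum_j(\mathbb Ef_j(\mathbf x)-f_j(\mathbf x))\le2\,\mathbb E\sup_{\mathbf x}\sum_j\sigma_jf_j(\mathbf x)$.
- *Contraction.* If the $\phi_j$ are $\Lambda$-Lipschitz and $U$ is a bounded set of vectors, then $\mathbb E\sup_{\mathbf u\in U}\sum_j\sigma_j\phi_j(u_j)\le\Lambda\,\mathbb E\sup_{\mathbf u\in U}\sum_j\sigma_ju_j$.

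Apply the first, and then the second conditionally on $\mathbf t$. For the second, take $u_j=n_j\zeta_j(\mathbf x)$ and $\phi_j(u)=n_jG_\eta(y_j+u/n_j,t_j)$, which is $(13/\eta)$-Lipschitz. This gives
$$\mathbb E\,\Psi_{\mathbf y}\le\frac{26}\eta\,\mathbb E\max_{\mathbf x}\sum_{j\in B}\sigma_jn_j\zeta_j(\mathbf x)=\frac{26}\eta\sum_{i:\,d_{iB}\ge2}\mathbb E\,\Big|\sum_{j\in B:\,i\in N_j}\sigma_j\Big|\le\frac{26\,\Gamma_B}\eta.$$

Changing one tilt changes $\Psi_{\mathbf y}$ by at most $6\nu_B$. By the bounded differences inequality [10],
$$\Pr[\Psi_{\mathbf y}>\mathbb E\Psi_{\mathbf y}+\lambda]\le\exp\Big(-\frac{\lambda^2}{18\nu_B^2|B|}\Big).$$
Choose
$$\lambda_B=\nu_B\sqrt{18|B|\ln\big(e|B|(2K+1)\big)}=O\big(\sqrt K\,\nu_B|B|^{3/4}\big).$$
Each $y_j$ takes at most $2K+1$ values. So Lemma 4.2 provides tilts $t_j(\mathbf y_{-j})$ with $\Psi_{\mathbf y}(\mathbf t)\le26\Gamma_B/\eta+\lambda_B$ for every $\mathbf y$.

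Rounding $\pi_j$ changes $G_\eta$ by at most $13/(\eta K)=13\eta$. Hence, for every position profile,
$$\sum_{j\in B}n_jG(z_j,t_j)\ge-15\eta\sum_{j\in B}n_j-\frac{26\,\Gamma_B}\eta-\lambda_B.$$
Summed over all blocks, the first two terms lose at most $15\eta W+156W/(\eta K)=171\eta W$.

For the last term, we have $\sum_B\nu_B|B|\le2W$. Since $\delta\le2^{-4K}$, we also have $\sum_B\nu_B\le2^K\cdot2\delta W\le2^{1-3K}W$. Hölder's inequality gives
$$\sum_B\nu_B|B|^{3/4}\le\Big(\sum_B\nu_B|B|\Big)^{3/4}\Big(\sum_B\nu_B\Big)^{1/4}\le2^{1-3K/4}\,W.$$
Thus $\sum_B\lambda_B=O(\eta W)$, and (4) holds with $\xi=O(K^{-1/2})$. ∎

## 5 Non-Bossy Mechanisms and Scarce Locations

We finally show why the mechanisms above need to use the positions of unaffected agents, and why they need room at the extremes.

Following [12], call a deterministic mechanism *non-bossy* if any change in an agent's report that leaves her own facilities in place leaves all facilities in place. Call it *ordinal* if it uses only the agents' rankings of the candidate locations. Separate majority votes and the LR-Stronger-Majority mechanism of [9] are ordinal.

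**Theorem 5.1.** *For disjoint communities of even sizes and $A=A^*$, every deterministic strategyproof mechanism that is non-bossy or ordinal has approximation ratio at least 3.*

*Proof.* Consider the $2^k$ profiles in which each community is in one of $C_j^\pm(n_j/2)$. An ordinal mechanism chooses the same solution in all of them. So does a non-bossy one, since no step in the proof of Lemma 2.2 moves the facility of the agent who changes her report. Hence there is a profile in which every community is in its losing configuration. There $\mathrm{SW}=n/2$ and $\mathrm{OPT}=3n/2$. ∎

**Theorem 5.2.** *Consider $k\ge2$ disjoint communities of equal size, and let $A$ consist of $k$ copies of $-1$ and $a$ copies of $1$.*

1. *If $a=1$, every deterministic strategyproof mechanism has approximation ratio at least 3.*
2. *If $k\ge3$ and $a=\lfloor(\sqrt2-1)k\rfloor$, every randomized strategyproof mechanism has approximation ratio at least $(5+4\sqrt2)/7-O(1/\sqrt k)$.*

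*Proof.* We measure welfare in units of $n_1$. Call community $j$ *strong* if it is in $C_j^+(n_j)$, and *weak* if it is in $C_j^-(n_j)$. A strong community obtains 2 from $R$ and 0 from $L$. A weak one obtains 1 from either.

For the first claim, make every community strong. If the ratio is finite, some $F_j$ is placed at $R$. Now make community $j$ weak. By Lemma 2.2, $F_j$ stays at $R$, so all other facilities are at $L$. The welfare is 1, while giving $R$ to another facility yields 3.

For the second claim, make each community strong independently with probability $\alpha=a/k$, and weak otherwise. By Lemma 2.2, whether $F_j$ is at $R$ is independent of whether community $j$ is strong. Therefore
$$\mathbb E[\mathrm{SW}]\le(1-\alpha)k+2\alpha a=(1-\alpha+2\alpha^2)k.$$
The number $X$ of strong communities has mean $a$ and standard deviation at most $\sqrt k/2$. Hence
$$\mathbb E[\mathrm{OPT}]=(1-\alpha)k+2\,\mathbb E\min\{a,X\}\ge(1+\alpha)k-\sqrt k.$$
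At $\alpha=\sqrt2-1$, the quotient $(1+\alpha)/(1-\alpha+2\alpha^2)$ equals $(5+4\sqrt2)/7$. ∎

The constant $(5+4\sqrt2)/7\approx1.522$ appears in [9] as the ratio of one particular mechanism for two facilities. With many facilities and limited capacity, it is asymptotically a lower bound for all mechanisms.

## 6 Open Problems

For two facilities on ample multisets, the optimal deterministic ratio is now known for disjoint preferences, and by [9] for non-optional ones. It remains to determine it for partial overlaps. For $k$ equal disjoint communities, the expression $3k/(2k-1)$ is the optimal ratio for $k\in\{1,2\}$ and a lower bound for odd $k$, and we do not know whether it is achievable for any $k\ge3$. For overlapping preferences, there is a wide gap between the second-order terms $\Omega(\delta)$ and $O(1/\sqrt{\log(2/\delta)})$. It would also be interesting to find efficiently computable versions of the mechanisms of Section 4, and to decide whether interior locations allow ratios below our lower bounds when the whole interval is available.
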